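# Darwinian Twin: Reproducing Ancestral Reinforcement Learning by Undirected Mutation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ancestral Reinforcement Learning (ARL) replaces the random mutation of a Genetic Algorithm (GA) with imitation of the parent's actions, which selection turns into a gradient step. Does this gradient let a population do anything that mutation cannot? In this work, we answer the question for tabular ARL. We construct the *Darwinian twin*, a GA whose mutation has mean zero and reads only the number of visits to each state. If no state is visited twice in an episode, infinite populations of the two algorithms behave identically, for every reward, selection strength, learning rate, and generation. This condition is also necessary for exact equivalence. In every finite MDP, however, the two behaviors have a bounded likelihood ratio on the time scale of learning. The algorithms do differ in finite populations. Under weak selection and without revisits, imitation at rate $\alpha$ is worth at least $1/\alpha$ additional agents, and exactly that many in a one-step, single-state problem. Our construction also gives a hidden Markov model whose exact predictor is exponential smoothing of categorical data.

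## Introduction

Population algorithms for reinforcement learning alternate between selecting policies and varying them. In a GA, the variation is undirected noise. Nakashima and Kobayashi (2024) proposed ARL, in which each offspring instead moves its policy toward the actions of its parent. They proved that, in an infinite population, survivorship bias makes the mean of this move proportional to the gradient of the population fitness $\lambda(\pi)=\beta^{-1}\log\mathbb E_\pi[e^{\beta R}]$. On this basis, ARL is regarded as a GA with the added ability to estimate gradients.

However, selection among undirected mutants also moves a population uphill. It is therefore unclear whether an observer who records the states and actions along lines of descent could tell the two mechanisms apart. The difficulty is that imitation depends on what the parent did. A mutation that reproduces its effect must do so for all action histories at once, without using them.

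In this paper, we construct such a mutation from the Pitman–Yor process and call the resulting GA the **Darwinian twin** of ARL. We characterize the MDPs in which ARL is exactly equivalent to an undirected GA. They include every finite-horizon problem with time-dependent tabular policies. We then identify what imitation does provide. All undirected GAs with $N$ agents obey common limits on how much they can learn, whatever their mutation rule. ARL exceeds these limits, even with two agents.

### Related Works

The imitation rule goes back to Xue and Leibler (2016), and its gradient interpretation to Nakashima and Kobayashi (2022). Selection *without mutation* on a Dirichlet population is known to reproduce learning by cumulative counts. This underlies the universal portfolio (Cover 1991) and was recently used to compare learning with selection (Brennan, Lo, and Zhao 2026). It forces the learning rate to decay like $1/n$, whereas ARL keeps it constant. Nakashima and Kobayashi (2026) use Dirichlet conjugacy to Rao–Blackwellize the gradient estimate of an evolution strategy. Rivoire and Leibler (2014) solve a linear Gaussian model in which feedback from phenotype to genotype enters the growth rate through effective parameters. Our equivalence holds at a constant learning rate and concerns the whole law of behavior.

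A parallel problem appears in statistics. Exponential smoothing is the exact predictor for a Gaussian random walk observed in noise (Muth 1960). Its classical analogues for categorical and count data discount the posterior, with state transitions that depend on past observations (Smith 1979; Harvey and Fernandes 1989). Hansen and Tong (2026) likewise impose discounting as a condition. Autonomous Fleming–Viot signals give growing mixtures as filters (Papaspiliopoulos, Ruggiero, and Spanò 2016). Ahn, Jeong, and Wüthrich (2025) ask when an observation-driven model also has an autonomous representation. We obtain one for the categorical and Poisson discount models, which to our knowledge is new.

Our tools have the following origins. The distributional identity behind the mutation belongs to Poisson–Dirichlet theory (Pitman and Yor 1997; Pitman 1999), and we use it to intertwine two Markov chains in the manner of Rogers and Pitman (1981). Our bounds on undirected GAs adapt the selection limit of Robertson (1960), see also Paixão and Barton (2016), and the exponential martingale method of Moran (1960).

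## Preliminary

In this section, we define the MDP and the population algorithms that we compare.

### Markov Decision Process

We consider an MDP with a finite state space, a finite action space with at least two actions, and horizon $T$. A policy $\pi$ is a table whose *rows* are the distributions $\pi(\cdot\mid x)$. A path $\tau=(x_0,a_0,\dots,x_{T-1},a_{T-1})$ has probability

$$\mathrm P^\pi[\tau]=q(\tau)\prod_{t<T}\pi(a_t\mid x_t),$$

where $q(\tau)$ is the product of the initial and transition probabilities. The cumulative reward is $R(\tau)$, and $J(\pi)$ is its expectation. We write $m_\tau(x)$ and $m_\tau(x,a)$ for the numbers of occurrences of $x$ and $(x,a)$ in $\tau$.

The MDP is **revisit-free** if $m_\tau(x)\le1$ for all $x$ whenever $q(\tau)>0$. Any MDP becomes revisit-free when time is included in the state.

### Population Algorithms

The $N\ge2$ initial policies are i.i.d. Each generation consists of three operations.

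1. Each agent independently samples a path from its policy.
2. Each of $N$ offspring independently chooses a parent with probability proportional to $e^{\beta R(\tau)}$.
3. Each offspring independently draws its policy from a kernel $K(\pi,\tau;\cdot)$, where $\pi$ and $\tau$ belong to its parent.

The *neutral lineage* is the Markov chain $\tau_n\sim \mathrm P^{\pi_n}$, $\pi_{n+1}\sim K(\pi_n,\tau_n;\cdot)$. For $N=\infty$, we use the population dynamics of Nakashima and Kobayashi (2024). In iterated form, it states that the ancestry $(\pi_0,\tau_0,\dots,\pi_n,\tau_n)$ of an agent of generation $n$ has the law

$$\text{const}\times e^{\beta\sum_{k<n}R(\tau_k)}\times(\text{law of the neutral lineage}).\tag{1}$$

We denote the marginal law of $(\tau_0,\dots,\tau_n)$ by $\mathrm Q_n$. Two algorithms are **equivalent** if they have the same $\mathrm Q_n$ for all $n$. They then have the same distribution of paths and the same mean fitness in every generation.

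### Ancestral Reinforcement Learning

Tabular ARL starts all agents from a policy $\pi_0$ with positive entries and uses the update

$$\pi_{n+1}(a\mid x)=\frac{\pi_n(a\mid x)+\alpha\, m_{\tau_n}(x,a)}{1+\alpha\, m_{\tau_n}(x)}.\tag{2}$$

Here the factor $1/T$ of the parent's empirical distribution is absorbed into $\alpha>0$. In a revisit-free MDP, normalizing that distribution state by state gives the same rule. Throughout, we set

$$c=1/\alpha,\qquad \eta=\alpha/(1+\alpha)=1/(c+1).$$

### Undirected GA

We denote the policies of a GA by $\theta$. A GA is **undirected** if, given the parent's $(\theta,\tau)$, the rows of the offspring's policy $\theta'$ are independent and $\mathbb E[\theta'\mid\theta,\tau]=\theta$. Such a mutation still has mean zero after selection, so survivorship bias gives it no direction. The GA is *centered at* $\pi_0$ if its initial policies have independent rows and mean $\pi_0$.

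## Darwinian Twin: A GA that Reproduces ARL

Consider one state, two actions, and $T=1$. Suppose that the probability of the first action varies across the population as $\mathrm{Beta}(cp,c(1-p))$. Among the agents that took this action, it is distributed as $\mathrm{Beta}(cp+1,c(1-p))$. The new mean is $(p+\alpha)/(1+\alpha)$. This is the update (2), although no agent has changed its policy.

The concentration, however, has risen from $c$ to $c+1$, so the next step will be too small. We need a mutation that restores the concentration for every value of the mean simultaneously.

For $\sigma\in(0,1)$, let $Z^\sigma$ be the tempered stable subordinator, that is, the increasing pure-jump Lévy process with

$$\mathbb E\, e^{-\omega Z^\sigma(s)}=\exp\{-s[(1+\omega)^\sigma-1]\}.$$

It is almost surely positive for $s>0$. Gamma variables have rate one unless otherwise stated.

> **Algorithm 1: Mutation $M_m$ of a row $\theta$ visited $m$ times**
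>
> 1. If $m=0$, return $\theta$.
> 2. Set $\sigma=c/(c+m)$ and sample $G\sim\mathrm{Gamma}(c+m)$.
> 3. For each action $a$, set $X_a=Z_a^\sigma(G\theta_a)$, using independent copies of $Z^\sigma$.
> 4. Return $\theta'=X/\sum_aX_a$.

The output is a Pitman–Yor random measure with discount $\sigma$, concentration $c$, and base $\theta$ (Pitman and Yor 1997). We need only the following two properties.

**Lemma 1.**

(a) The output of $M_m$ has mean $\theta$ and covariance $\dfrac{m}{(c+1)(c+m)}\,(\operatorname{diag}\theta-\theta\theta^\top)$.

(b) For every $\pi$, if $\theta\sim\mathrm{Dir}((c+m)\pi)$, then $\theta'\sim\mathrm{Dir}(c\pi)$.

Part (b) is a form of the coagulation identity of Pitman (1999). A direct proof of both parts is in the Appendix.

Let $\mathcal D(\pi)$ be the law of a policy with independent rows $\mathrm{Dir}(c\,\pi(\cdot\mid x))$. The **Darwinian twin** draws its initial policies from $\mathcal D(\pi_0)$ and applies $M_{m_\tau(x)}$ independently to each row $x$. By Lemma 1(a), it is an undirected GA centered at $\pi_0$.

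If the visit counts are the same on all paths, the mutation ignores the path altogether. This is the case for bandits and for optimization over action sequences, where the state is the time. In general, some dependence on visits is unavoidable (see Appendix).

## Theoretical Basis of the Twin

We compare ARL with undirected GAs in three steps.

1. We prove exact equivalence in revisit-free MDPs (Theorem 2).
2. We show that revisits rule out exact equivalence but preserve an asymptotic one (Theorem 5).
3. We quantify the advantage of ARL in finite populations (Theorem 6).

### Step 1: ARL is a GA in an infinite population

**Theorem 2.** In a revisit-free MDP, ARL and its twin are equivalent for all $\alpha$, $\beta$, $R$, and $\pi_0$. Their distributions of policies in generation $n$ satisfy

$$p_n^{\rm twin}=\int\mathcal D(\pi)\,p_n^{\rm ARL}(d\pi).$$

To prove this, we compute what the paths reveal about the policy of the twin.

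**Proposition 3.** In any MDP, let $(\theta_n,\tau_n)$ be the neutral lineage of the twin, and define $\pi_n$ from its paths by (2).

(a) Given $\tau_{<n}$, the policy $\theta_n$ has law $\mathcal D(\pi_n)$.

(b) Given $\tau_{\le n}$, its rows are independent with laws $\mathrm{Dir}\big((c+m_{\tau_n}(x))\,\pi_{n+1}(\cdot\mid x)\big)$.

(c) We have $\Pr(\tau_n=\tau\mid\tau_{<n})=\mathrm P^{\pi_n}[\tau]\,L(\pi_n,\tau)$, where

$$L(\pi,\tau)=\prod_{t<T}\frac{1+\alpha k_t/\pi(a_t\mid x_t)}{1+\alpha j_t}.\tag{3}$$

Here $j_t$ and $k_t$ count the occurrences of $x_t$ and of $(x_t,a_t)$ in $\tau$ before time $t$.

*Proof.* Statement (a) holds for $n=0$. Suppose that it holds for $n$. The likelihood of $\tau$ is $q(\tau)\prod_{x,a}\theta_n(a\mid x)^{m_\tau(x,a)}$. Hence the posterior rows are independent and Dirichlet, with parameters

$$c\,\pi_n(a\mid x)+m_{\tau_n}(x,a)=(c+m_{\tau_n}(x))\,\pi_{n+1}(a\mid x).$$

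This is (b). By the formula for Dirichlet moments, the mean of the likelihood is

$$q(\tau)\prod_{t<T}\frac{c\,\pi_n(a_t\mid x_t)+k_t}{c+j_t},$$

which is (c). Applying Lemma 1(b) to each row in (b) gives (a) for $n+1$. ∎

*Proof of Theorem 2.* Without revisits, $j_t=k_t=0$ and $L=1$. By Proposition 3(c), the paths of the two neutral lineages have the same law. The weight in (1) depends only on $\tau_{<n}$. It therefore preserves both this equality and the conditional law in Proposition 3(a). ∎

The proof allows rewards and transitions to change with time and generation. It thus covers the lifted MDP of Nakashima and Kobayashi (2024), for each realization of the shared environment.

Proposition 3 also explains the ancestral gradient. One ARL agent represents a whole Dirichlet subpopulation of the twin. Its learning step is the shift in the mean of that subpopulation caused by conditioning on a path. In the language of sequential Monte Carlo, ARL is the Rao–Blackwellized particle filter (Doucet et al. 2000) of its twin.

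The case of one state and $T=1$ is a categorical version of Muth's theorem. We write $e_a$ for the point mass at $a$.

**Corollary 4.** Let $(\theta_n)$ be the Markov chain with $\theta_0\sim\mathrm{Dir}(c\pi_0)$ and kernel $M_1$. Given this chain, draw $a_n\sim\theta_n$ independently. Then the predictive distributions $\pi_n=\Pr(a_n=\cdot\mid a_{<n})$ satisfy $\pi_{n+1}=(1-\eta)\pi_n+\eta e_{a_n}$.

The same device works for counts. By (5) in the Appendix, the map $\ell\mapsto Z^\sigma(b\ell)/(\sigma b)$ sends the gamma law with shape $\nu$ and rate $b$ to the one with shape $\sigma\nu$ and rate $\sigma b$. This is the discounting step of the Poisson model of Harvey and Fernandes (1989). In that model only $\nu$ depends on the data, and the map does not use $\nu$.

### Step 2: MDPs with revisits

**Theorem 5.**

(a) In any MDP, let $\delta$ be the smallest entry of $\pi_0$. If $(n+1)\alpha\le s$, then $\mathrm Q_n^{\rm twin}$ and $\mathrm Q_n^{\rm ARL}$ have the same support, on which

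$$\left|\log\frac{\mathrm Q_n^{\rm twin}}{\mathrm Q_n^{\rm ARL}}\right|\le\frac{sT^2e^{sT}}{\delta}.$$

(b) If the MDP is not revisit-free, then for Lebesgue-almost every $\pi_0$, no undirected GA is equivalent to ARL, whatever its initial distribution.

The proof is in the Appendix. Together with Theorem 2, part (b) shows that *ARL is equivalent to an undirected GA from every initial policy if and only if the MDP is revisit-free*. The obstruction is that an ARL offspring can resemble its parent more than the parent resembles itself on a second visit. Undirected inheritance cannot produce this pattern.

Part (a) limits the effect of this obstruction. The update (2) needs on the order of $1/\alpha$ generations to move a policy by a fixed amount. Over that period, the bound is independent of $\alpha$, $\beta$, and $R$. Consequently, if a statistic of these paths converges in probability to a constant as $\alpha\to0$ under one algorithm, it converges to the same constant under the other.

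### Step 3: Imitation enlarges a finite population

Let $\bar R_n$ be the mean reward of the $N$ agents of generation $n$. We measure the response to weak selection by

$$\Gamma_n=\frac{\partial}{\partial\beta}\,\mathbb E[\bar R_n]\Big|_{\beta=0},$$

with the kernel and the initial distribution held fixed. We write $d\sim\pi$ for a deterministic policy whose actions $d(x)\sim\pi(\cdot\mid x)$ are drawn independently, and set $\mathcal V=\operatorname{Var}_{d\sim\pi_0}J(d)$.

**Theorem 6.** Let the MDP be revisit-free, and let $\rho=1-1/N$.

(a) Every undirected GA centered at $\pi_0$ satisfies $\Gamma_n\le\rho N\mathcal V$ for all $n$. The twin attains this bound as $n\to\infty$.

(b) ARL satisfies $\Gamma_n^{\rm ARL}\ge\Gamma_n^{\rm twin}$ for all $n$, and

$$\lim_{n\to\infty}\Gamma_n^{\rm ARL}\ \ge\ \rho\left(N+\frac1\alpha\right)\mathcal V.\tag{4}$$

Equality holds in (4) when there is one state and $T=1$.

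The proof is in the Appendix. By (a), no undirected GA centered at $\pi_0$ has a larger ultimate response than the twin. ARL exceeds this response by replacing $N$ with at least $N+1/\alpha$. The equality case shows that the two resources can be merely additive, even though each of the $N$ agents learns.

## Case Study: Two Actions

Theorem 6 is a statement at first order in $\beta$. We now show a separation at a fixed selection strength.

Take one state, $T=1$, and actions $a\in\{0,1\}$ with fitness $e^{\beta R}=1+ua$, where $0<u<1$. Let $p=\pi_0(1)$, and let $\varepsilon_n$ be the expected fraction of generation $n$ that takes the worse action $0$.

**Theorem 7.**

(a) Every undirected GA with $N$ agents, centered at $\pi_0$, satisfies

$$\varepsilon_n\ge(1-p)\exp\left(-\frac{2up}{1-u}\,N\right)\quad\text{for all }n.$$

(b) ARL with $N\ge2$ agents satisfies

$$\lim_{n\to\infty}\varepsilon_n\le\exp\left(-\frac{2up}{1+2u}\Big(1-\frac1N\Big)\Big(1+\frac1\alpha\Big)\right).$$

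The proof is in the Appendix. No choice of undirected mutation or running time removes the error in (a). In contrast, two ARL agents reach an arbitrarily small error when $\alpha$ is small. To match them, an undirected GA needs a population at least of order $1/\alpha$.

## Conclusion

In this paper, we showed that tabular ARL with an infinite population is equivalent to an undirected GA precisely in revisit-free MDPs. In all finite MDPs, it has a bounded likelihood ratio with respect to one on the time scale of learning. Without revisits, the advantage of ancestral learning is therefore a finite-population effect. It carries out by formula a part of the selection that a GA must carry out by sampling.

Our results concern the tabular rule (2). We do not know whether the plain gradient update for parametrized policies has a twin. It also remains open to extend Theorem 7 to general MDPs.

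## Appendix

### Proof of Lemma 1

The case $m=0$ is trivial, so let $m\ge1$. If $S\sim\mathrm{Gamma}(\nu)$ is independent of $Z^\sigma$, then

$$\mathbb E\,e^{-\omega Z^\sigma(S)}=\mathbb E\,e^{-S[(1+\omega)^\sigma-1]}=(1+\omega)^{-\sigma\nu}.\tag{5}$$

Thus $Z^\sigma(S)\sim\mathrm{Gamma}(\sigma\nu)$. If $\theta\sim\mathrm{Dir}((c+m)\pi)$, the variables $G\theta_a$ are independent with laws $\mathrm{Gamma}((c+m)\pi_a)$. By (5), the $X_a$ are independent with laws $\mathrm{Gamma}(c\pi_a)$. Normalizing proves (b).

For (a), fix $\theta$. Realize the $X_a$ as the increments of one subordinator over consecutive intervals of lengths $G\theta_a$. Given $G$ and the jump sizes, the jump times are independent and uniform on $[0,G]$. Therefore $\theta'=\sum_iw_ie_{b_i}$, where the labels $b_i\sim\theta$ are i.i.d. and independent of the normalized jumps $(w_i)$. The law of $(w_i)$ does not depend on $\theta$.

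It follows that the mean is $\theta$ and the covariance is $\kappa(\operatorname{diag}\theta-\theta\theta^\top)$, with $\kappa=\mathbb E\sum_iw_i^2$. In particular, $\mathbb E[\theta'_a\theta'_b\mid\theta]=(1-\kappa)\theta_a\theta_b$ for $a\ne b$. Averaging this identity under the laws in (b) gives

$$\frac{c}{c+1}=(1-\kappa)\frac{c+m}{c+m+1}.$$

Hence $\kappa=m/((c+1)(c+m))$. ∎

### Necessity of the dependence on visits

Let $T=1$, and let the initial state be uniform on two states. Along the neutral lineage, condition on generations 1 and 2 both starting from $x$. Consider the probability that both take action $b$.

If the kernel ignores the path, this probability does not depend on the state of generation 0. For ARL, it equals $\eta\,\pi_0(b\mid x)+(1-\eta)\mathbb E[\pi_1(b\mid x)^2]$. This is strictly larger when generation 0 visits $x$, because only then is $\pi_1(b\mid x)$ random. So no kernel that ignores the path reproduces ARL in this MDP.

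### Proof of Theorem 5

**(a)** By (2), the entries of $\pi_k$ are at least $\delta(1+\alpha T)^{-k}\ge\delta e^{-sT}$ for $k\le n$. Since $0\le k_t\le j_t\le t$, equation (3) gives

$$-\frac{\alpha T^2}{2}\le\log L(\pi_k,\tau_k)\le\frac{\alpha T^2e^{sT}}{2\delta}.$$

Let $\Lambda=\prod_{k\le n}L(\pi_k,\tau_k)$. Then $\log\Lambda$ ranges over an interval of length at most $sT^2e^{sT}/\delta$. By Proposition 3(c) and (1), the ratio $\mathrm Q_n^{\rm twin}/\mathrm Q_n^{\rm ARL}$ equals $\Lambda$ divided by its mean under $\mathrm Q_n^{\rm ARL}$. The claim follows.

**(b)** The weight in (1) is a positive function of the paths. It therefore suffices to distinguish the neutral laws of $(\tau_0,\tau_1)$.

For an initial segment $U$ of a path, write $\tau\succeq U$ if $\tau$ begins with $U$. This event has probability $q(U)\pi^U$, where $\pi^U$ is the product of the action probabilities in $U$.

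Among the segments with $q(U)>0$ that end in a previously visited state, choose a longest one. Call it $U$ and its last state $x$. Let $j\ge1$ be the number of earlier visits to $x$ in $U$, and let $k(b)$ be the number of them at which action $b$ was taken. Erase the loops from the part of $U$ leading to the first visit to $x$. This gives a segment $S$ that ends in $x$, has distinct states, and satisfies $q(S)>0$. We compare

$$I_b=\Pr(\tau_0\succeq(U,b),\ \tau_1\succeq S),\qquad I'_b=\Pr(\tau_0\succeq U,\ \tau_1\succeq(S,b)).$$

In an undirected GA, the rows mutate independently and keep their means. Since $(S,b)$ uses each row at most once,

$$I_b=I'_b=q(U)q(S)\,\mathbb E\big[\theta_0^U\,\theta_0^S\,\theta_0(b\mid x)\big].$$

Now consider ARL on the event $\tau_0\succeq U$. By the maximality of $U$, the rest of $\tau_0$ almost surely visits no state of $U$. Hence $\pi_1^S$ equals a positive constant $C$, and $x$ is visited exactly $j+1$ times. The action at the last visit has law $\pi_0(\cdot\mid x)$. By (2),

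$$I'_b-I_b=q(U)q(S)\,\pi_0^U\,C\ \frac{\alpha\,[k(b)-j\pi_0(b\mid x)]}{1+\alpha(j+1)}.$$

This vanishes for all $b$ only if $\pi_0(\cdot\mid x)=k(\cdot)/j$. Such policies form a null set. ∎

### Proof of Theorem 6

**Martingales.** Call a function of a policy *multi-affine* if it is affine in each row. For a random policy with independent rows, the mean of such a function is its value at the mean policy.

In a revisit-free MDP, running $d\sim\pi$ produces a path with law $\mathrm P^\pi$. Thus both

$$J(\pi)=\mathbb E_{d\sim\pi}J(d)\qquad\text{and}\qquad H(\pi):=\mathbb E_{d\sim\pi}[J(d)^2]\ge J(\pi)^2$$

are multi-affine, and $\mathcal V=H(\pi_0)-J(\pi_0)^2$.

Every multi-affine $F$ is a martingale along the neutral lineage of an undirected GA. The same holds for ARL. Indeed, Proposition 3 realizes its neutral lineage on the probability space of the twin, with

$$F(\pi_k)=\mathbb E[F(\theta_k)\mid\tau_{<k}],\qquad F(\pi_{k+1})=\mathbb E[F(\theta_k)\mid\tau_{\le k}].\tag{6}$$

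**A formula for the response.** Consider ARL or an undirected GA centered at $\pi_0$. For agent $i$ of generation $k$, let $J_k^i$ be the value of its policy and $R_k^i$ its reward. Let $Y_k^i$ be the expected value of $J$ for its offspring, given its policy and path. Given the policies, the pairs $(R_k^i,Y_k^i)$ are independent across agents, and both entries have mean $J_k^i$.

The selection probabilities are $W_i=N^{-1}[1+\beta(R_k^i-\bar R_k)]+O(\beta^2)$, uniformly over populations. Moreover,

$$\mathbb E\bar R_{k+1}-\mathbb E\bar R_k=\mathbb E\sum_i(W_i-1/N)Y_k^i .$$

As $\beta\to0$, the law of finitely many generations converges in total variation. From now on, expectations are taken at $\beta=0$, where the ancestry of each agent is a neutral lineage. We omit the agent index when only one agent is involved. With $C_k=\mathbb E[J_k^1J_k^2]$, exchangeability gives

$$\Gamma_{k+1}-\Gamma_k=\rho\,(\mathbb E[R_kY_k]-C_k),\qquad\Gamma_0=0.\tag{7}$$

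Two offspring share a parent with probability $1/N$, so

$$C_{k+1}=\rho\, C_k+\mathbb E[Y_k^2]/N,\qquad C_0=J(\pi_0)^2.\tag{8}$$

Combining (7) and (8), we obtain

$$\Gamma_n=\rho\Big(N(C_n-C_0)+\sum_{k<n}\mathbb E[(R_k-Y_k)Y_k]\Big).\tag{9}$$

**The bound in (a).** For an undirected GA, $Y_k=J(\theta_k)$, so the sum in (9) vanishes. Also, $\mathbb E[Y_k^2]\le\mathbb EH(\theta_k)=H(\pi_0)$. By (8), $C_n\le H(\pi_0)$, and hence $\Gamma_n\le\rho N\mathcal V$.

**Comparison with the twin.** Let $A_k=\mathbb E[J(\pi_k)^2]$ for ARL and $B_k=\mathbb E[J(\theta_k)^2]$ for the twin. By (6) and Jensen's inequality,

$$A_k\le A_{k+1}\le B_k\le H(\pi_0).$$

For the twin, $\mathbb E[R_kY_k]=\mathbb E[Y_k^2]=B_k$. For ARL, $Y_k=J(\pi_{k+1})$, so $\mathbb E[Y_k^2]=A_{k+1}$. By (6), ARL also has $\mathbb E[R_kY_k]=\mathbb E[R_kJ(\theta_k)]=B_k$.

Thus (8) gives $C_k^{\rm ARL}\le C_k^{\rm twin}$, and (7) gives $\Gamma_n^{\rm ARL}\ge\Gamma_n^{\rm twin}$.

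**The limit.** The bounded martingale $\pi_k$ converges almost surely to some $\pi_\infty$. For every state $x$,

$$\mathbb E\|\pi_{k+1}(\cdot\mid x)-\pi_k(\cdot\mid x)\|_2^2=\eta^2\,\mathbb E\big[\mathrm P^{\pi_k}[x\text{ is visited}]\,(1-\|\pi_k(\cdot\mid x)\|_2^2)\big].$$

The left side tends to zero. By bounded convergence, $\pi_\infty$ is almost surely deterministic at every state that it visits with positive probability. Each $d\sim\pi_\infty$ then has the same law of paths as $\pi_\infty$, so $H(\pi_\infty)=J(\pi_\infty)^2$.

It follows that $A_k\to\mathbb EH(\pi_\infty)=H(\pi_0)$, and $B_k$ has the same limit. By (8), $C_n-C_0\to\mathcal V$ for both algorithms. This completes (a), and (9) gives

$$\lim_n\Gamma_n^{\rm ARL}=\rho\Big(N\mathcal V+\sum_{k\ge0}(B_k-A_{k+1})\Big).\tag{10}$$

**The additional $1/\alpha$.** Condition on $\tau_{<k}$, and write $\pi=\pi_k$ and $\pi_x=\pi(\cdot\mid x)$. Consider any random policy with independent rows, mean $\pi$, and row covariances $z(\operatorname{diag}\pi_x-\pi_x\pi_x^\top)$. Expand $J$ around $\pi$ into terms that are multilinear in the centered rows. Terms involving different sets of rows are orthogonal. The variance of $J$ is therefore

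$$P(z)=\sum_{l\ge1}v_lz^l,$$

where the coefficients $v_l\ge0$ depend only on $J$ and $\pi$.

The policy $\theta_k\sim\mathcal D(\pi)$ has $z=\eta$, so $B_k-A_k=\mathbb EP(\eta)$.

Generate $\tau_k$ by drawing $d\sim\theta_k$ and running $d$. Marginally, $d\sim\pi$. Given $d$, the rows of $\theta_k$ are independent with means $\pi_x+\eta(e_{d(x)}-\pi_x)$. These means form a random policy with $z=\eta^2$. Thus $\mathbb E[J(\theta_k)\mid d]$ has variance $P(\eta^2)$.

The path $\tau_k$ depends on $\theta_k$ only through $d$. By (6), $J(\pi_{k+1})$ is therefore a conditional expectation of $\mathbb E[J(\theta_k)\mid d]$. Hence

$$A_{k+1}-A_k\le\mathbb EP(\eta^2)\le\eta\,\mathbb EP(\eta)=\eta(B_k-A_k).\tag{11}$$

Equivalently, $B_k-A_{k+1}\ge c\,(A_{k+1}-A_k)$. The sum in (10) is thus at least $c\mathcal V$, which proves (4).

With one state and $T=1$, the path determines $d$ and $P$ is linear. Both inequalities in (11) are then equalities. ∎

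### Proof of Theorem 7

We identify a policy with its probability of action 1. Let $p_1,\dots,p_N$ be the current policies, and let a bar denote the average over agents. Expectations within one generation are conditional on these policies. The actions $a_i\sim\mathrm{Bernoulli}(p_i)$ are independent, and the selection probabilities are $W_i=(1+ua_i)/(N(1+u\bar a))$.

For any quantities $\xi_i=\xi_i(a_i)$,

$$\sum_iW_i\xi_i=\bar\xi+\frac{u}{N^2(1+u\bar a)}\sum_{i<j}(a_i-a_j)(\xi_i-\xi_j).$$

The $(i,j)$ term vanishes unless $a_i+a_j=1$. In that case, its denominator depends only on the other agents. Hence there are numbers $\kappa_{ij}\in[1/(1+u),1]$ such that

$$\mathbb E\sum_iW_i\xi_i=\mathbb E\bar\xi+\frac u{N^2}\sum_{i<j}\kappa_{ij}\Big[(p_i-p_j)(\mathbb E\xi_i-\mathbb E\xi_j)+\operatorname{Cov}(a_i,\xi_i)+\operatorname{Cov}(a_j,\xi_j)\Big].\tag{12}$$

**(a)** Set $t=2u/(1-u)$ and $\xi_i=e^{-t(p_i-\bar p)}$. The covariances in (12) vanish, and the brackets are nonpositive. Replacing each $\kappa_{ij}$ by 1 gives

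$$\mathbb E\sum_iW_i\xi_i\ge\frac1N\sum_if(p_i-\bar p),\qquad f(y)=(1+uy)e^{-ty}.$$

For $y\ge-1$, we have $f''(y)=te^{-ty}[t(1+uy)-2u]\ge0$. The right side is therefore at least $f(0)=1$.

Given the actions, the offspring are i.i.d., and mutation preserves the mean. Applying Jensen's inequality to the mutation and then to the actions, we find that the next mean $\bar p'$ satisfies

$$\mathbb E\,e^{-tN(\bar p'-\bar p)}\ge\mathbb E\Big[\Big(\sum_iW_i\xi_i\Big)^N\Big]\ge1.$$

Thus $e^{-tN\bar p_n}$ is a submartingale, where $\bar p_n$ is the mean in generation $n$. Since $\varepsilon_n=1-\mathbb E\bar p_n$, convexity gives

$$e^{-tNp}\le\mathbb E\,e^{-tN\bar p_n}\le\varepsilon_n+(1-\varepsilon_n)e^{-tN}.$$

Therefore

$$\varepsilon_n\ge e^{-tNp}\,\frac{1-e^{-tN(1-p)}}{1-e^{-tN}}\ge(1-p)e^{-tNp},$$

where the last step uses the concavity of $y\mapsto1-e^{-tNy}$.

**(b)** The offspring of agent $i$ has policy $y_i=(1-\eta)p_i+\eta a_i$. Put $h_i=p_i(1-p_i)$, and let $V$ be the empirical variance of the $p_i$, so that $V+\bar h=\bar p(1-\bar p)$. Taking $\xi_i=y_i$ in (12) gives

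$$\mathbb E\bar p'-\bar p\ge\frac{u}{1+u}(V+\rho\eta\bar h)\ge\frac{u\rho\eta}{1+u}\,\bar p(1-\bar p).$$

Hence $\bar p_n$ is a bounded submartingale, and $\sum_n\mathbb E[\bar p_n(1-\bar p_n)]<\infty$. Its limit $\bar p_\infty$ lies in $\{0,1\}$, and $\varepsilon_n\to\Pr(\bar p_\infty=0)$.

Next, define

$$k=\frac{\rho u}{1+u},\qquad z=\frac{2\rho u}{1+2u},\qquad\zeta=1-e^{-z},\qquad g(y)=e^{-zy/\eta},$$

and take $\xi_i=g(y_i)$. Direct calculation gives

$$\mathbb E\xi_i=g(p_i)e^{zp_i}(1-\zeta p_i),\qquad\operatorname{Cov}(a_i,\xi_i)=-g(p_i)e^{zp_i}\zeta h_i.$$

The first expression decreases in $p_i$, and the second is nonpositive. In (12), we may therefore drop the products and replace $\kappa_{ij}$ by $1/(1+u)$ to obtain

$$\mathbb E\sum_iW_i\,g(y_i)\le\frac1N\sum_ig(p_i)\,e^{zp_i}\,(1-\zeta p_i-k\zeta h_i).\tag{13}$$

The function $\phi(y)=1-e^{-zy}-\zeta y$ vanishes at 0 and 1 and satisfies $\phi''\ge-z^2$ on $[0,1]$. Thus $\phi(p_i)\le z^2h_i/2$. Since $z\le2k/(1+k)$, we also have

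$$k\zeta\ge kz(1-z/2)\ge z^2/2.$$

Together, these inequalities give $1-\zeta p_i-k\zeta h_i\le e^{-zp_i}$.

By (13), the population average of $g$ is a nonnegative supermartingale. It starts at $g(p)$ and tends to 1 on the event $\bar p_\infty=0$. Fatou's lemma yields $\Pr(\bar p_\infty=0)\le e^{-zp/\eta}$. Since $1/\eta=1+1/\alpha$, this is the stated bound. ∎
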